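# The most powerful adjustment for many non-confounding covariates in case-control association studies

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a genome-wide case-control study, the non-confounding covariates for one variant are the other variants. They are as numerous as the subjects, so their effects cannot be estimated consistently and the existing efficiency theory for covariate adjustment does not apply. We find the exact asymptotic power envelope when the numbers of subjects and of independent, small-effect covariates grow proportionally. The envelope is determined by one scalar equation and is the same for binary, genotype and Gaussian covariates. It is attained by a logistic mixed model test whose intercept and penalty carry explicit corrections for ascertainment. No valid test improves on this one, except on an exponentially small fraction of the parameter space. The test is strictly more powerful than the unadjusted test. Unless the case fraction equals the prevalence, score tests built from prospectively fitted risks fall strictly below the envelope.

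KEY WORDS: Ascertainment; Case-control design; Logistic mixed model; Non-confounding covariate; Power envelope; Proportional asymptotics.

## 1 Introduction

In a randomized trial, adding a prognostic covariate to a logistic regression never lowers the Pitman efficiency of the test for treatment effect (Robinson & Jewell, 1991). Under case-control sampling it can (Kuo & Feingold, 2010; Pirinen et al., 2012). Chatterjee and Carroll (2005), Zaitlen et al. (2012) and H. Zhang et al. (2018) developed methods that exploit the independence of exposure and covariate, together with prevalence information. For one binary covariate, S. Zhang et al. (2022) compared the unadjusted, adjusted and constrained likelihood tests, and showed by a rare-disease expansion that the constrained test dominates the unadjusted one. Liu et al. (2025) showed that the prevalence also helps in testing variance components.

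This theory concerns covariate effects that can be estimated consistently. For a polygenic disease they cannot, and the covariates are usually handled by a mixed model. Yang et al. (2014) found that mixed models lose power under case-control ascertainment. Hayeck et al. (2015) and Weissbrod et al. (2015) recovered power by testing against estimated liabilities that take the prevalence into account. Their evidence is numerical. To our knowledge, neither the largest attainable power nor a test attaining it has been known.

Exact asymptotics with proportionally many covariates are available for prospective samples. They cover logistic maximum likelihood (Sur & Candès, 2019), optimal Bayes estimation (Barbier et al., 2019) and log-concave posteriors (Barbier et al., 2021; Sáenz & Sur, 2026). Those results do not give the case-control envelope. Under retrospective sampling the covariate distribution itself depends on the unknown effects, and it also involves one unknown population mean for each covariate.

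This paper determines the envelope, with four findings. First, the optimal power equals that of an analyst who is handed a risk score explaining a fraction $q_*$ of the variance of the true score, where $q_*$ solves a scalar equation. Second, an explicit mixed model test attains this power for every configuration of small effects, and is asymptotically uniformly most powerful outside an exponentially small set. Third, prospective score tests are strictly inefficient, whatever method is used to fit the risks. Fourth, the signal strength need not be known, and an error in the prevalence costs power only to second order.

## 2 Models and Approaches

Let $D$ be the disease status, $E$ a binary exposure with prevalence $\pi\in(0,1)$, and $X=(X^{(1)},\dots,X^{(p)})^\top$ a covariate vector with unknown population mean $\zeta$. With $G(x)=1/(1+e^{-x})$, assume that
$$\operatorname{pr}(D=1\mid X,E)=G\{\alpha_n+\beta^\top(X-\zeta)+\gamma E\},\tag{2.1}$$
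where $\alpha_n$ is determined by the prevalence $f=\operatorname{pr}(D=1)\in(0,1)$. We sample $n_1$ cases and $n_0$ controls, so the labels $D_1,\dots,D_n$ are fixed. As $n=n_0+n_1\to\infty$, let
$$n_1/n\to r\in(0,1),\qquad p/n\to\kappa\in(0,\infty).$$
Write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms. A sequence of populations is *regular* if it satisfies two conditions.

- **(R1)** $E,X^{(1)},\dots,X^{(p)}$ are independent, $\max_j|\operatorname{var}X^{(j)}-1|\to0$, and $\mathbb E\exp\{(X^{(j)}-\zeta_j)^2/K^2\}\le2$ for a fixed $K$.
- **(R2)** $|\beta|\to b\in(0,\infty)$ and $|\beta|_\infty\to0$.

The vector $\beta$ is not random. We test $H_0:\gamma=0$ against $\gamma=hn^{-1/2}$ with $h>0$; negative $h$ is symmetric. Put $\sigma^2=\pi(1-\pi)$.

Given a residual vector $e=(e_1,\dots,e_n)$ that does not involve the exposures, define
$$T(e)=\frac{\sum_i(E_i-\bar E)e_i}{\{\bar E(1-\bar E)\sum_i(e_i-\bar e)^2\}^{1/2}}.\tag{2.2}$$
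Under $H_0$ the $E_i$ are independent and identically distributed given the other data, so $T(e)$ can be calibrated exactly by permutation. We say that a statistic has *efficacy* $J$ if it converges in distribution to $N(0,1)$ under $H_0$ and to $N(h\sigma J^{1/2},1)$ under the alternative. Its limiting power at one-sided level $\eta$ is then
$$\mathcal P(J)=\Phi\{h\sigma J^{1/2}-\Phi^{-1}(1-\eta)\}.$$
Pitman's relative efficiency $e_P$ is the ratio of two efficacies.

We consider four approaches. The first, "Mar", ignores the covariates and uses $T_M=T(D)$, the usual statistic for a $2\times2$ table.

The second, "Ora", is an oracle that knows the risk scores $Z_i=\beta^\top(X_i-\zeta)$. It uses $T_O=T(R)$, where $R_i=D_i-G(\alpha_n+Z_i)$ and $\alpha_n$ takes its null value.

The third, "Pro", uses $e_i=D_i-\hat p_i$, where the fitted risks $\hat p_i\in[0,1]$ are computed from the labels and covariates and average to the sample case fraction. Logistic regression with an unpenalized intercept produces such risks. So do its ridge and lasso versions and the logistic mixed model fit of Chen et al. (2016).

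The fourth, "AdjMix", is the proposed test. Let $\ell_d(x)=dx-\log(1+e^x)$. For $a\in\mathbb R$ and $\lambda>0$, define a probability measure on $\mathbb R^p$ and a residual vector by
$$\nu(dt)\propto\exp\Big[\sum_i\ell_{D_i}\{a+t^\top(X_i-\bar X)\}-\frac{n\lambda}{2}|t|^2\Big]dt,\tag{2.3}$$
$$e_i(a,\lambda)=D_i-\int G\{a+t^\top(X_i-\bar X)\}\,\nu(dt).$$
To choose the constants, let $Z\sim N(0,b^2)$, let $\alpha$ solve $\mathbb EG(\alpha+Z)=f$, and put
$$G_1=\mathbb EG'(\alpha+Z),\qquad G_2=\mathbb EG''(\alpha+Z),\qquad k=\frac{r-f}{f(1-f)}.$$
AdjMix uses $T_*=T(e^*)$ with $e^*=e(a_*,\lambda_*)$, where
$$a_*=\alpha+kb^2G_1,\qquad \lambda_*=\frac{\kappa}{b^2}+kG_2-k^2G_1^2.\tag{2.4}$$

Testing against posterior means computed on the population scale is the idea of Hayeck et al. (2015). The new element is the calibration (2.4). The term $\kappa/b^2$ is the usual random effect penalty, and the terms involving $k$ correct for the changes that ascertainment makes to the mean and variance of the risk score. Since $\nu$ is strongly log-concave, standard sampling algorithms apply to it.

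## 3 Main Results

Section 3.1 defines the limiting information, and Section 3.2 gives the limiting distributions. Section 3.3 contains the optimality theorem. Relative efficiencies are in Section 3.4, and estimated or misspecified constants are treated in Section 3.5.

### 3.1 Asymptotic information

For $q\in[0,1]$, write $Z=V_q+(Z-V_q)$ with independent centred normal terms of variances $qb^2$ and $(1-q)b^2$. Let $\operatorname{pr}(D=1\mid Z,V_q)=G(\alpha+Z)$. A subscript $*$ on a moment refers to the case-control version of this model, in which $D=1$ has probability $r$ and the laws given $D$ are unchanged. Define
$$R=D-G(\alpha+Z),\qquad R^{(q)}=\mathbb E(R\mid D,V_q),\qquad I(q)=\operatorname{var}_*R^{(q)},$$
and let $\bar R$ denote the constant $\mathbb E_*R$. Thus $R^{(q)}$ is the best residual available to someone who observes only the partial score $V_q$.

**Lemma 1.**

1. *We have $\lambda_*>0$ whenever $r$ lies between $f$ and $1/2$, endpoints included. We also have $\lambda_*>0$ for every $r$ when $\kappa\ge1$.*
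2. *The function $I$ is continuous and strictly increasing, with $I(0)=r(1-r)G_1^2/\{f(1-f)\}^2$. If $\lambda_*>0$, the equation*
$$\frac{q}{1-q}=\frac{b^2I(q)}{\kappa}\tag{3.1}$$
*has exactly one root $q_*$ in $(0,1)$.*

We assume $\lambda_*>0$ from now on. This covers every study that oversamples cases and has at least as many controls as cases.

### 3.2 Asymptotic normality

Write $\langle\cdot\rangle$ for expectation under $\nu$, and let $m=\langle t\rangle$.

**Lemma 2.** *Fix $a$ and $\lambda>0$. Under $H_0$, along any regular sequence, the empirical distribution of $(D_i,Z_i,e_i(a,\lambda))$ converges weakly in probability to a law depending only on $(f,r,b,\kappa,a,\lambda)$. At $(a_*,\lambda_*)$ this is the case-control law of $(D,Z,R^{(q_*)})$, and in probability*
$$\langle|t|^2\rangle\to b^2,\qquad\langle|t-m|^2\rangle\to(1-q_*)b^2,\qquad|m-\beta|^2\to(1-q_*)b^2.$$

**Theorem 1.** *Along every regular sequence, $T_M$, $T_*$ and $T_O$ have efficacies $I(0)$, $I(q_*)$ and $I(1)$, respectively.*

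The limiting power of AdjMix therefore depends neither on the direction of $\beta$ nor on the covariate distributions.

### 3.3 The power envelope

We now compare AdjMix with all tests, whether or not they have the form (2.2). Take any laws $P_1,\dots,P_p$, possibly depending on $n$, with mean zero, variance one and the tail bound in (R1). Let $X^{(j)}$ follow the exponential tilt of $P_j$ that has mean $\zeta_j$. For a binary covariate this varies its frequency, and for a genotype in Hardy–Weinberg equilibrium it varies the allele frequency. Put
$$\Theta_n=\{(\beta,\zeta):|\beta|=b,\ |\beta|_\infty\le n^{-1/4},\ |\zeta|_\infty\le n^{-1/8}\}.$$
The bound on $|\beta|_\infty$ removes a vanishing fraction of the sphere. Let $\Pi_n$ be the uniform distribution on $\Theta_n$. We call sets $A_n\subset\Theta_n$ *negligible* if $\Pi_n(A_n)\le e^{-cn}$ for some $c>0$ and all large $n$.

**Theorem 2.** *Let $\phi_n$ be any tests, possibly depending on $f$, $b$, $h$ and $P_1,\dots,P_p$. Suppose that their null rejection probabilities are at most $\eta+o(1)$, uniformly over $\Theta_n$ and over exposure prevalences in a neighbourhood of $\pi$. Then, for every $\epsilon>0$, the set of $(\beta,\zeta)\in\Theta_n$ at which the power of $\phi_n$ exceeds $\mathcal P\{I(q_*)\}+\epsilon$ is negligible.*

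Every sequence in $\Theta_n$ is regular, so by Theorem 1 the power of AdjMix tends to $\mathcal P\{I(q_*)\}$ uniformly on $\Theta_n$. AdjMix is thus asymptotically uniformly most powerful up to a negligible set. Some exceptional set is unavoidable, because a test that guesses $\beta$ has the oracle's power when the guess is right.

The same argument identifies $q_*$ as the best attainable accuracy of a risk score trained on the sample.

**Corollary 1.** *Under $H_0$, for any estimators $\hat\beta_n$ and any $\epsilon>0$, the subset of $\Theta_n$ on which $\mathbb E|\hat\beta_n-\beta|^2<(1-q_*)b^2-\epsilon$ is negligible.*

By Lemma 2, the squared error of $m$ converges to this bound. Equation (3.1) is therefore an exact case-control counterpart of the approximate accuracy formula of Daetwyler et al. (2008).

### 3.4 Asymptotic relative efficiencies

**Corollary 2.** *We have*
$$e_P(T_M,T_*)=\frac{I(0)}{I(q_*)}<1,\qquad e_P(T_*,T_O)=\frac{I(q_*)}{I(1)}<1.$$
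*For $r$ between $f$ and $1/2$, the first ratio tends to one as $\kappa\to\infty$, and the second tends to one as $\kappa\to0$.*

Correct adjustment thus helps at every prevalence, but it does not reach the oracle. The next result shows that prospective adjustment does not reach the envelope. Define
$$\Gamma=\mathbb E_*\big[(R^{(q_*)}-\bar R)^2\,\mathbf 1\{(2D-1)(R^{(q_*)}-\bar R)<0\}\big].$$

**Theorem 3.** *Let $e_i=D_i-\hat p_i$, where the $\hat p_i\in[0,1]$ are arbitrary functions of the labels and covariates. Suppose that, in null probability and uniformly on $\Theta_n$, $\bar e\to0$ and $|e|^2/n$ is bounded away from zero. For every $\epsilon>0$, the set on which the power of $T(e)$ exceeds $\mathcal P\{I(q_*)-\Gamma\}+\epsilon$ is negligible. Moreover, $\Gamma>0$ if and only if $r\ne f$.*

The reason is a constraint on signs. When cases are oversampled, the optimal centred residual is negative for a case with a very high estimated risk score. A prospective residual is never negative for a case.

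### 3.5 Unknown signal strength and prevalence misspecification

Let $\bar X_1$ and $\bar X_0$ be the case and control means. Regarding $G_1$ as a function of $(f,b)$, define $\hat b$ as the solution in $b$ of
$$\frac{b^2G_1^2}{f^2(1-f)^2}=|\bar X_1-\bar X_0|^2-p\Big(\frac1{n_1}+\frac1{n_0}\Big),\tag{3.2}$$
and arbitrarily if there is no solution. This is a moment estimator in the spirit of Golan et al. (2014).

**Theorem 4.** *The following statements hold along every regular sequence, whether or not each covariate is first divided by its sample standard deviation.*

1. *Let $(\hat a,\hat\lambda)$ be computed from the labels and covariates, and converge in null probability to $(a,\lambda)$ with $\lambda>0$. Then $T\{e(\hat a,\hat\lambda)\}$ is asymptotically standard normal under $H_0$. For $(a,\lambda)$ near $(a_*,\lambda_*)$ it has an efficacy $J$ satisfying*
$$0\le I(q_*)-J\le C\{(a-a_*)^2+(\lambda-\lambda_*)^2\}.$$
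2. *Solve (3.2) with a working prevalence $f'$ sufficiently near $f$, and evaluate (2.4) at $(f',n_1/n,\hat b,p/n)$. The resulting test has efficacy at least $I(q_*)-C(f'-f)^2$.*

Taking $f'=f$ shows that the prevalence is the only external input needed to attain the envelope.

## Appendix

Lemmas 1 and 2 are proved in Sections A and B. Sections C to F prove the theorems and corollaries, and Section G contains further discussion.

Throughout, $C$ is a constant independent of $n$, and "whp" means with probability tending to one. Empirical moments over subjects are written $\operatorname{var}_n$ and $\operatorname{cov}_n$. Put $u_d(z)=\ell_d(\alpha+z)$, so that $|u_d'|\le1$ and $-1/4\le u_d''<0$. Put also $\lambda_0=kG_2-k^2G_1^2$.

The case-control law of $Z$ has density $1+k\{G(\alpha+z)-f\}$ relative to $N(0,b^2)$. Gaussian integration by parts and direct calculation give
$$\mu_*:=\mathbb E_*Z=kb^2G_1,\qquad\operatorname{var}_*Z=b^2+b^4\lambda_0,\qquad\bar R=kG_1,\qquad\mathbb E_*\{u_D''(Z)+R^2\}=kG_2.\tag{A1}$$

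Call a law $\nu\propto e^{-U}$ *$L$-log-concave* if $U(t)-L|t|^2/2$ is convex, where $L>0$. We use four standard facts.

- **(F1)** Under such a law, a centred $c$-Lipschitz function is sub-Gaussian with variance proxy $c^2/L$, and $\operatorname{var}F\le\mathbb E|\nabla F|^2/L$ (Bakry et al., 2014).
- **(F2)** For such a law and any law $\tilde\nu$, the quadratic Wasserstein distance satisfies $W_2^2(\tilde\nu,\nu)\le2\,\mathrm{KL}(\tilde\nu\,\|\,\nu)/L\le L^{-2}\int|\nabla\log(d\tilde\nu/d\nu)|^2d\tilde\nu$ (Otto & Villani, 2000).
- **(F3)** Marginals of such a law are $L$-log-concave (Prékopa, 1973).
- **(F4)** On the line, if $U_1''\le L_1$ and $U_2''\ge L_2>0$, the increasing map carrying $e^{-U_1}$ to $e^{-U_2}$ is $(L_1/L_2)^{1/2}$-Lipschitz (Caffarelli, 2000).

## A Proof of Lemma 1

### A.1 Positivity of the penalty

By (A1), $\lambda_0>-1/b^2$, which settles the case $\kappa\ge1$. It remains to show that $\lambda_0\ge0$ for $r$ between $f$ and $1/2$. This is trivial if $r=f$. By the symmetry between cases and controls, assume that $f<r\le1/2$.

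Let $\psi$ be the density of the sum of $Z$ and an independent standard logistic variable. It is symmetric and log-concave. It is also a normal scale mixture, because the logistic law is one (Stefanski, 1991). Hence $\rho(s)=-\psi'(s)/\psi(s)$ is positive and nondecreasing on $s>0$, and $\rho(s)/s$ is nonincreasing.

With $x=-\alpha>0$, we have $f=\int_x^\infty\psi$, $G_1=\psi(x)$ and $G_2=\rho(x)\psi(x)$. Put
$$y=x\rho(x),\qquad A=\rho(x)f/\psi(x),\qquad B=\rho(x)(1-2f)/\psi(x).$$
Since $0<k\le(1/2-f)/\{f(1-f)\}$, it suffices to prove that $B(1-2A)\le2A^2$. We may assume that $A<1/2$.

The two monotonicity properties of $\rho$ give
$$B\le2(e^y-1),\qquad A\ge\int_0^\infty e^{-w-w^2/(2y)}dw\ge\tfrac12\{(y^2+4y)^{1/2}-y\}.$$
The last step is the bound $\{1-\Phi(s)\}/\Phi'(s)\ge\{(s^2+4)^{1/2}-s\}/2$ of Birnbaum (1942). Thus $y(1-A)\le A^2$, and in particular $y\le A$. Therefore
$$B(1-2A)\le\frac{2y(1-2A)}{1-y}\le\frac{2y(1-2A)}{1-A}\le2y(1-A)\le2A^2.$$

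### A.2 A scalar system

For $v\ge0$, let $\mathcal K_d(\omega,v)$ be the law $N(\omega,v)$ reweighted by $e^{u_d(z)}$. Let $g_d(\omega,v)$ be the mean of $u_d'$ under this law, and write $g'=\partial g/\partial\omega$. For $v>0$, integration by parts and differentiation show that under $\mathcal K_d(\omega,v)$,
$$\mathbb Ez=\omega+vg,\qquad\operatorname{var}z=v+v^2g',\qquad\operatorname{cov}\{z,u_d'(z)\}=vg'<0.\tag{A2}$$

Let $N$ be standard normal and independent of $(D,Z)$. For $\theta=(c,M,\tau,v)$, put $\omega=c+MZ+\tau N$ and $g=g_D(\omega,v)$. Consider the equations
$$\mathbb E_*(\omega+vg)=\mu,\qquad\lambda b^2M=\operatorname{cov}_*(Z,g),\qquad\lambda v=\kappa+v\,\mathbb E_*g',\qquad\kappa\tau^2=v^2\operatorname{var}_*g.\tag{A3}$$
Talagrand (2011, Chapter 3) proves uniqueness for the related Shcherbina–Tirozzi system. We need the corresponding fact for (A3).

**Lemma A.** *For $\mu\in\mathbb R$ and $\lambda>0$, system (A3) has at most one solution with $\tau\ge0$ and $v>0$.*

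*Proof.* Take two solutions, indexed by $l=1,2$ and built on the same $(D,Z,N)$. Let $W$ be a further independent standard normal variable. Let $F_l$ be the increasing map carrying $N(0,1)$ to $\mathcal K_D(\omega_l,v_l)$, and put $z_l=F_l(W)$ and $s_l=u_D'(z_l)$. By (F4),
$$(1/v_l+1/4)^{-1/2}\le F_l'\le v_l^{1/2}.$$
Since $u_D'$ decreases and $z_1,z_2$ have the same mean $\mu$,
$$0\ge\mathbb E_*(s_1-s_2)(z_1-z_2)=\Delta_1+\Delta_2,$$
where
$$\Delta_1=\operatorname{cov}_*(g_1-g_2,\ \omega_1+v_1g_1-\omega_2-v_2g_2),\qquad\Delta_2=\mathbb E_*\operatorname{cov}_W(s_1-s_2,z_1-z_2).$$

By (A3) and integration by parts in $N$, we have $\operatorname{cov}_*(g_l,\omega_{l'})=\lambda b^2M_lM_{l'}+\tau_l\tau_{l'}(\lambda-\kappa/v_l)$. Hence
$$\Delta_1=\lambda b^2(M_1-M_2)^2+\lambda(\tau_1-\tau_2)^2+(v_1+v_2)\Big\{\frac{\kappa\tau_1\tau_2}{v_1v_2}-\operatorname{cov}_*(g_1,g_2)\Big\}.$$
The term in braces is nonnegative by the Cauchy–Schwarz inequality and the last equation of (A3).

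Integration by parts under $\mathcal K_D(\omega_l,v_l)$ gives $\operatorname{cov}_W(s_l,z_{l'})=\operatorname{cov}_W(z_l,z_{l'})/v_l-\mathbb E_W(F_{l'}'/F_l')$. Therefore
$$\operatorname{cov}_W(s_1-s_2,z_1-z_2)=\operatorname{cov}_W\Big(\frac{z_1}{v_1}-\frac{z_2}{v_2},z_1-z_2\Big)+\mathbb E_W\frac{(F_1'-F_2')^2}{F_1'F_2'}.$$
By the bound on $F_l'$ and the Gaussian Poincaré inequality, the last term is at least $\operatorname{var}_W(z_1-z_2)/(v_1v_2)^{1/2}$. Put $y_l=z_l/v_l^{1/2}$ and $x=(v_2/v_1)^{1/2}$. The right side is then at least
$$(1+x^{-1})\operatorname{var}_Wy_1+(1+x)\operatorname{var}_Wy_2-(2+x+x^{-1})\operatorname{cov}_W(y_1,y_2).$$
Bounding the covariance by the average of the variances, this is at least $\tfrac12(x-x^{-1})(\operatorname{var}_Wy_2-\operatorname{var}_Wy_1)$. By (A2) and (A3), $\mathbb E_*\operatorname{var}_Wy_l=1-\kappa+\lambda v_l$. Thus
$$\Delta_2\ge\frac{\lambda(v_1-v_2)^2}{2(v_1v_2)^{1/2}}.$$

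The two solutions consequently share $M$, $\tau$ and $v$. They also share $c$, because $\omega+vg$ is strictly increasing in $\omega$. ∎

### A.3 Proof of part 2

Realize $(V_q)$ as a Brownian motion with $V_1=Z$. Then $R^{(q)}=g_D\{V_q,(1-q)b^2\}$ is a bounded continuous martingale under the case-control law, for the filtration generated by $D$ and $V$. Its increments are nondegenerate because $g_d$ is strictly decreasing in $\omega$. Hence $I$ is continuous and strictly increasing. The variable $R^{(0)}$ equals $G_1/f$ for cases and $-G_1/(1-f)$ for controls, which gives $I(0)$. A root of (3.1) exists by continuity.

We claim that each root $q$ yields a solution of (A3) with $(\mu,\lambda)=(\mu_*,\lambda_*)$, namely
$$c=0,\qquad M=q,\qquad\tau^2=q(1-q)b^2,\qquad v=(1-q)b^2.\tag{A4}$$
Uniqueness of the root then follows from Lemma A.

Under (A4), $(D,Z,\omega)$ has the law of $(D,Z,V_q)$, and the law of $Z$ given $(D,\omega)$ is $\mathcal K_D(\omega,v)$. So $g=R^{(q)}$ and $\mathbb E_*(Z\mid D,\omega)=\omega+vg$. This gives the first equation of (A3), and the fourth is (3.1). Next,
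$$v\operatorname{cov}_*(g,\omega)=\operatorname{cov}_*(Z-\omega,\omega)=q(1-q)(\operatorname{var}_*Z-b^2),$$
so $\operatorname{cov}_*(g,\omega)=qb^2\lambda_0$. It follows that
$$\operatorname{cov}_*(Z,g)=qb^2\lambda_0+vI(q)=qb^2\lambda_*,$$
which is the second equation. Finally, $\operatorname{cov}_*(g,\omega)=q\operatorname{cov}_*(Z,g)+qv\,\mathbb E_*g'$. This gives $v\,\mathbb E_*g'=b^2\lambda_0-qb^2\lambda_*=\lambda_*v-\kappa$, which is the third. ∎

## B Proof of Lemma 2

We use the cavity method for log-concave measures (Talagrand, 2011; Barbier et al., 2021; Sáenz & Sur, 2026), adapted to retrospective sampling, sample centring and non-Gaussian covariates.

### B.1 Preliminary results

Put $Y_i=X_i-\zeta$, and let $H$ be the matrix with rows $X_i-\bar X$. Lindeberg's theorem gives $\alpha_n\to\alpha$. Under $H_0$ the $Y_i$ are independent. The law of $Y_i$ has the bounded density $\exp\{\ell_{D_i}(\alpha_n+\beta^\top y)\}/\operatorname{pr}(D=D_i)$ relative to the population law. This has three consequences.

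- **(S1)** Unit linear forms in $Y_i$ are uniformly sub-Gaussian. By the usual net argument, the matrix with rows $Y_i$ has operator norm at most $Cn^{1/2}$ whp. Hence $\|H\|\le Cn^{1/2}$ and $|\bar Y|\le C$ whp.
- **(S2)** Given the other coordinates of $Y_i$, the log density of $Y_{ij}$ relative to its population law is $|\beta_j|$-Lipschitz. So $Y_{ij}$ is conditionally uniformly sub-Gaussian, with mean $O(|\beta_j|)$ and second moment $1+o(1)$.
- **(S3)** Let $w$ be deterministic with $|w|_\infty\to0$, $w^\top\beta\to Mb^2$ and $|w|^2\to M^2b^2+\tau^2$. By Lindeberg's theorem in the population and reweighting, $(Z_i,w^\top Y_i)$ converges in law to $(Z,MZ+\tau N)$ given $D=D_i$.

Put $\mu=a-\alpha$, $z_i(t)=\mu+(Ht)_i$ and $s_i(t)=u_{D_i}'\{z_i(t)\}$, so that $e=\langle s\rangle$. Let $v_n=\langle|t-m|^2\rangle$. Centring and integration by parts under $\nu$ give
$$\frac1n\sum_i\langle z_i\rangle=\mu,\qquad n\lambda m=H^\top e,\qquad n\lambda v_n=p+\sum_i\operatorname{cov}_\nu(z_i,s_i).\tag{B1}$$
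In particular $|m|\le C$ whp, and $v_n\le p/(n\lambda)$. Define the tight sequence $\theta_n=(c_n,M_n,\tau_n,v_n)$ by
$$c_n=\mu-m^\top\bar Y-v_n\bar e,\qquad M_n=m^\top\beta/|\beta|^2,\qquad\tau_n=|m-M_n\beta|.$$

We next show that whp
$$|m|_\infty+|\bar Y|_\infty\le C\{|\beta|_\infty+(n^{-1}\log n)^{1/2}\}.\tag{B2}$$
Let $e^{-U}$ be the marginal density of $t_j$. By (F3), $1=\langle t_jU'(t_j)\rangle\ge m_jU'(0)+n\lambda m_j^2$. Hence
$$|m_j|\le|U'(0)|/(n\lambda)+(n\lambda)^{-1/2}.$$
Here $-U'(0)=\sum_iY_{ij}(w_i-\bar w)$, where $w_i=\langle s_i\mid t_j=0\rangle$ is bounded and does not depend on the $j$th covariate. Now (S2), a sub-Gaussian tail bound and a union bound give (B2) for $m$. The same three steps give it for $\bar Y$.

### B.2 Removing two subjects

Choose two distinct subjects at random, independently of the data, and label them 1 and 2. Put
$$\bar Y'=\frac1n\sum_{i\ge3}Y_i,\qquad z_i'=\mu+t^\top(Y_i-\bar Y'),\qquad\nu'(dt)\propto\exp\Big\{\sum_{i\ge3}u_{D_i}(z_i')-\frac{n\lambda}2|t|^2\Big\}dt.$$
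Given the chosen pair, $\nu'$ is independent of $(Y_1,Y_2)$. Let $\langle\cdot\rangle'$, $m'$ and $v'$ be its expectation, mean and total variance. As in (B1), $|m'|\le C$ whp and $v'\le C$.

Define
$$y_l=t^\top Y_l,\qquad A=\mu-t^\top\bar Y',\qquad S=\frac1n\sum_{i\ge3}u_{D_i}'(z_i').$$
We have $z_i=z_i'-(y_1+y_2)/n$ for every $i$. Thus $d\nu/d\nu'\propto e^\Delta$, where $|\Delta|\le C(1+|A|+|y_1|+|y_2|)$ and
$$\Delta=\sum_{l=1}^2\{u_{D_l}(A+y_l)-Sy_l\}+O\{(1+y_1^2+y_2^2)/n\}.\tag{B3}$$

By (S1), $A$ and $S$ are $C$-Lipschitz in $t$ and $y_l$ is $Cn^{1/2}$-Lipschitz, whp. Also $\langle y_l\rangle'=m'^\top Y_l=O_P(1)$ by independence. By (F1), $A$ and $S$ have $\nu'$-variance $O_P(1/n)$, and for every fixed $C$,
$$\langle\exp\{C(|A|+|y_1|+|y_2|)\}\rangle'=O_P(1).\tag{B4}$$
Hence $\mathrm{KL}(\nu'\,\|\,\nu)=\log\langle e^\Delta\rangle'-\langle\Delta\rangle'=O_P(1)$, and (F2) gives $W_2(\nu',\nu)=o_P(1)$. Consequently,
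$$|m'-m|=o_P(1),\qquad v'-v_n=o_P(1),\qquad\langle A\rangle'-v'\langle S\rangle'-c_n=o_P(1).\tag{B5}$$

We now identify the $\nu'$-law of $(y_1,y_2)$. Let $t,\tilde t$ be independent draws from $\nu'$. By (F1), in probability,
$$|t-m'|^2-v'\to0,\qquad|t-\tilde t|^2-2v'\to0,\qquad|t-m'|_\infty\to0.$$
For $x\in\mathbb R^2$, put $\chi=\langle\exp\{\mathrm i\sum_lx_l(t-m')^\top Y_l\}\rangle'$. Hold $\nu'$ fixed and integrate $Y_1,Y_2$ under the population law. Lindeberg's theorem gives
$$\mathbb E\chi=e^{-v'|x|^2/2}+o(1),\qquad\mathbb E|\chi|^2=e^{-v'|x|^2}+o(1).$$
So $\chi-e^{-v'|x|^2/2}\to0$ in probability. This remains true under the sampling law, whose density is bounded.

The $\nu'$-law of $(y_1,y_2)$ is therefore within $o_P(1)$, in Prokhorov distance, of the product of the laws $N(m'^\top Y_l,v')$. Reweight it by (B3), using (B4) for uniform integrability. For continuous $F$ of at most linear growth, we obtain
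$$\langle F(z_l)\rangle=\int F\,d\mathcal K_{D_l}(\omega_l,v')+o_P(1),\qquad\omega_l=\langle A\rangle'-v'\langle S\rangle'+m'^\top Y_l.\tag{B6}$$

### B.3 Identification of the limit

Pass to a subsequence along which $\theta_n$ converges in law to a possibly random $\theta$. By (B2) and (B5), we may apply (S3) conditionally with $w=m'$. Jointly with $\theta_n$, the triples $(D_l,Z_l,\omega_l)$ for $l=1,2$ then converge to two copies of $(D,Z,c+MZ+\tau N)$ that are independent given $\theta$.

Consider the average over $i$ of a bounded continuous function of $(D_i,Z_i,\langle s_i\rangle,\langle z_i\rangle,\langle z_is_i\rangle)$. Subtract the corresponding expectation in the scalar model of Section A.2, evaluated at $\theta_n$. By (B6) and the conditional independence just shown, the second moment of this difference tends to zero. Truncation extends the convergence in probability to functions of linear growth, since $n^{-1}\sum_i(Z_i^2+\langle z_i^2\rangle)=O_P(1)$.

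Now take limits in (B1), after multiplying its second identity by $\beta^\top$ and by $m^\top$. The third identity excludes $v=0$, because $\kappa>0$. Using (A2), we obtain almost surely the first three equations of (A3), together with
$$\lambda(M^2b^2+\tau^2)=\operatorname{cov}_*(\omega+vg,g)=M\operatorname{cov}_*(Z,g)+\tau^2\mathbb E_*g'+v\operatorname{var}_*g.$$
Given the other equations, this is the fourth.

By Lemma A, $\theta$ is deterministic and depends on neither the subsequence nor the regular sequence. This proves the first assertion, with limiting law that of $(D,Z,g)$. The limiting residual has positive variance, since it is positive for cases and negative for controls. At $(a_*,\lambda_*)$ the solution is (A4). Then $m^\top\beta$ and $|m|^2$ both tend to $q_*b^2$, and the remaining assertions follow. ∎

## C Proof of Theorem 1 and Corollary 2

Let $Q$ be the law of the data under $\gamma=hn^{-1/2}$ with exposure prevalence $\pi$. Let $P$ be the null law with the same $\beta$ and covariate laws, and with exposure prevalence $\pi_n$ defined by
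$$\operatorname{logit}\pi_n=\operatorname{logit}\pi+\gamma\bar R.$$
For a vector $w$ with bounded entries, put
$$L(w,J)=\exp\Big\{\gamma\sum_i(E_i-\pi_n)w_i-h^2\sigma^2J/2\Big\}.$$
If $w$ and $w'$ are independent of the exposures, a cumulant expansion under $P$ gives, uniformly,
$$\mathbb E\{L(w,J)L(w',J')\mid w,w'\}=\exp\big[\tfrac12h^2\sigma^2\{|w+w'|^2/n-J-J'\}+o(1)\big].\tag{C1}$$

Write the linear predictor under $Q$ as $\alpha_n+Z_i+\delta_n+\gamma(E_i-\pi)$, where $\alpha_n$ is the null intercept. Expanding the prevalence constraint gives $n\delta_n\to-h^2\sigma^2G_2/(2G_1)$. The normalizing factors $f$ and $1-f$ are the same under $P$ and $Q$, so $\log(dQ/dP)$ has two parts. The exposure laws contribute
$$-\gamma\bar R\sum_i(E_i-\pi_n)-\tfrac12h^2\sigma^2\bar R^2+o(1).$$
Since $\pi_n-\pi=\gamma\sigma^2\bar R+O(1/n)$, the logistic factors contribute
$$\gamma\sum_i(E_i-\pi_n)R_i+h^2\sigma^2\big\{\bar R^2-\tfrac12kG_2+\tfrac12\mathbb E_*u_D''(Z)\big\}+o_P(1).$$
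By (A1), the constants add up to $-h^2\sigma^2I(1)/2$. Hence
$$dQ/dP-L\{R-\bar R,I(1)\}\to0\quad\text{in }L^1(P).\tag{C2}$$
The convergence holds in $L^1$ because the first term has mean one, while the second is bounded in $L^2$ and has mean tending to one.

Let $e,w$ have bounded entries and be independent of the exposures. Suppose that $|w|^2/n\to J$ and that $\operatorname{var}_ne$ is bounded away from zero, in probability. The bivariate Lindeberg theorem, applied conditionally on $(e,w)$, shows that $T(e)$ is asymptotically standard normal under the null. With the uniform integrability given by (C1), it also shows that
$$\mathbb E\big[L(w,J)\mathbf 1\{T(e)>x\}\big]=\mathbb E\,\Phi\Big\{h\sigma\frac{\operatorname{cov}_n(e,w)}{(\operatorname{var}_ne)^{1/2}}-x\Big\}+o(1).\tag{C3}$$

Take $w=R-\bar R$. By Lemma 2, both $\operatorname{cov}_n(e^*,R)$ and $\operatorname{var}_ne^*$ tend to $I(q_*)$, so $T_*$ has efficacy $I(q_*)$. For $e=R$, the law of large numbers gives $I(1)$. For $e=D$ it gives $I(0)$, because $R^{(0)}$ is an increasing affine function of $D$. This proves Theorem 1.

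Corollary 2 follows from Lemma 1. Indeed, $I$ is bounded and bounded away from zero, so (3.1) gives $q_*\to0$ as $\kappa\to\infty$ and $q_*\to1$ as $\kappa\to0$. ∎

## D Proof of Theorem 2 and Corollary 1

The tilted laws are uniformly sub-Gaussian with variances $1+O(|\zeta_j|)$. Hence every sequence in $\Theta_n$ is regular, and the conclusions of Sections B and C hold uniformly on $\Theta_n$.

Let $A_n\subset\Theta_n$ satisfy $\Pi_n(A_n)=e^{-o(n)}$, possibly along a subsequence. Draw $\vartheta=(\beta,\zeta)$ from $\Pi_n(\cdot\mid A_n)$, and then draw the data from $P$. Write $\mathbf X$ for the covariate data. In this section $\nu$ has the constants $(a_*,\lambda_*)$.

### D.1 The retrospective posterior

**Lemma B.** *The $W_2$ distance between $\nu$ and the conditional law of $\beta$ given $\mathbf X$ tends to zero in probability.*

*Proof.* The plan is to dominate the conditional law by $e^{o(n)}\nu$, up to a small radial displacement, and then to apply (F2).

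*Step 1: enlarging the parameter set.* To avoid boundary effects, put
$$B_n=\{\beta:|\beta|=b,\ |\beta|_\infty\le n^{-1/5}\},\qquad\Theta_n^+=B_n\times\{\zeta:|\zeta|_\infty\le n^{-1/8}+n^{-1/6}\}.$$
Let $\Pi^+$ be uniform on $\Theta_n^+$. Then $\Pi^+(A_n)=e^{-o(n)}$, and the conditional law of $\vartheta$ is the posterior $\Pi^+(\cdot\mid\mathbf X,A_n)$.

For a sequence $\epsilon_n\ge n^{-1/4}$ tending to zero, define
$$C_n=\{\vartheta\in\Theta_n^+:|\beta^\top(\bar X-\zeta)-\mu_*|\le\epsilon_n\},\qquad S_n=\{t:\big||t|-b\big|\le\epsilon_n,\ bt/|t|\in B_n\}.$$
Let $\epsilon_n$ decrease slowly enough. Then $\vartheta\in C_n$ whp, by the law of large numbers. Also $\nu(S_n)\to1$ in probability, by Lemma 2, (B2) and (F1). By (S1) and (B2), we may further assume that $\|H\|\le Cn^{1/2}$ and $|\bar X|_\infty\le n^{-1/8}+Cn^{-1/4}$.

*Step 2: integrating out the population means.* Put $w=\bar X-\zeta$ and $\Lambda(t)=\sum_i\ell_{D_i}\{a_*+(Ht)_i\}$. On $C_n$, the logistic factors of the likelihood equal $\exp\{\Lambda(\beta)+o(n)\}$, because $\alpha_n+\beta^\top w=a_*+o(1)$ uniformly. The normalizer $f^{n_1}(1-f)^{n_0}$ does not depend on $\vartheta$.

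The exponential tilt of covariate $j$ contributes a log likelihood whose derivative in $\zeta_j$ is $nw_j/\operatorname{var}X^{(j)}=nw_j\{1+o(1)\}$. Thus, uniformly on $C_n$, the likelihood is proportional to
$$\exp\big[\Lambda(\beta)-\{1+o(1)\}n|w|^2/2+o(n)\big].$$
For each $\beta\in B_n$, the integral of the Gaussian factor over the allowed $w$ is, uniformly in $\beta$,
$$\exp\{-n\mu_*^2/(2b^2)+o(n)\}\int_{\mathbb R^p}e^{-n|w|^2/2}dw.$$
For the upper bound, drop the restriction on $|\zeta|_\infty$. For the lower bound, write $w=\mu_*\beta/b^2+w'$ and keep only $|w'|_\infty\le n^{-1/4}$ and $|\beta^\top w'|\le\epsilon_n$. All such points are allowed, and they carry a fraction $1-o(1)$ of the Gaussian mass of $w'$.

Hence the $\beta$-marginal of $\Pi^+(\cdot\mid\mathbf X,C_n)$ has density proportional to $e^{\Lambda(\beta)+o(n)}$ on $B_n$.

*Step 3: comparison with $\nu$.* Let $\nu^\circ$ be the image of $\nu(\cdot\mid S_n)$ under $t\mapsto bt/|t|$. Since $\Lambda$ is $Cn$-Lipschitz, polar coordinates show that $\nu^\circ$ also has density proportional to $e^{\Lambda(\beta)+o(n)}$ on $B_n$.

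The law of $\mathbf X$ has density $\Pi^+(A_n\mid\mathbf X)/\Pi^+(A_n)$ relative to its law under the prior $\Pi^+$. So $\Pi^+(A_n\mid\mathbf X)\ge\Pi^+(A_n)/n$ with probability at least $1-1/n$. Moreover, $\Pi^+(C_n\mid\mathbf X,A_n)\to1$ in probability. It follows that whp the $\beta$-marginal of $\Pi^+(\cdot\mid\mathbf X,A_n\cap C_n)$ has a density $F\le e^{o(n)}$ relative to $\nu^\circ$.

The law $\tilde\nu(dt)=F(bt/|t|)\,\nu(dt\mid S_n)$ is within $\epsilon_n$ of that marginal in $W_2$, and it satisfies $\mathrm{KL}(\tilde\nu\,\|\,\nu)=o(n)$. Since $\nu$ is $n\lambda_*$-log-concave, (F2) gives $W_2(\tilde\nu,\nu)\to0$. Removing the conditioning on $C_n$ costs $o_P(1)$, because the sphere is bounded. ∎

### D.2 The mixture likelihood ratio

Let $\vartheta^1,\vartheta^2$ be independent draws from the conditional law of $\vartheta$ given $\mathbf X$, with oracle residual vectors $R^1,R^2$. Both draws lie in $C_n$ whp, so $|R^l-s(\beta^l)|_\infty=o_P(1)$. The map $s$ is $Cn^{1/2}$-Lipschitz whp. By Lemma B, we can couple the draws with conditionally independent $t^1,t^2\sim\nu$ so that
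$$|R^l-s(t^l)|=o_P(n^{1/2}).$$

By (F1), the covariance matrix of $s$ under $\nu$ has bounded norm whp, and its mean is $e^*$. Therefore
$$w^\top(R^1-e^*)/n\to0\quad\text{in probability}\tag{D1}$$
for any $w$ with bounded entries that is a function of $(\mathbf X,\vartheta^2)$. The same holds with the indices exchanged. With Lemma 2, this shows that
$$\frac{(R^1-\bar R)^\top(R^2-\bar R)}n,\qquad\frac{(R^1-\bar R)^\top(e^*-\bar R)}n,\qquad\frac{|e^*-\bar R|^2}n$$
all tend to $I(q_*)$ in probability. Also $|R^l-\bar R|^2/n\to I(1)$.

Put $L^l=L\{R^l-\bar R,I(1)\}$ and $L^*=L\{e^*-\bar R,I(q_*)\}$. The exposures are independent of $(\vartheta,\mathbf X)$. By (C1) and bounded convergence, $\mathbb EL^1L^2$, $\mathbb EL^1L^*$ and $\mathbb E(L^*)^2$ all tend to $\exp\{h^2\sigma^2I(q_*)\}$. Hence
$$\mathbb E\{\mathbb E(L^1\mid\text{data})-L^*\}^2=\mathbb EL^1L^2-2\,\mathbb EL^1L^*+\mathbb E(L^*)^2\to0.$$

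Let $\bar P$ and $\bar Q$ be the mixtures of $P$ and $Q$ over $\Pi_n(\cdot\mid A_n)$. Since $d\bar Q/d\bar P=\mathbb E(dQ/dP\mid\text{data})$, (C2) yields
$$d\bar Q/d\bar P-L^*\to0\quad\text{in }L^1(\bar P).\tag{D2}$$

### D.3 Conclusion

Suppose that the set $A_n$ in Theorem 2 is not negligible. Then $\Pi_n(A_n)=e^{-o(n)}$ along a subsequence, and (D2) applies. Under $\bar P$, $\log L^*$ is asymptotically normal with variance $h^2\sigma^2I(q_*)$ and mean minus half that value. Since $\pi_n\to\pi$, the tests have level at most $\eta+o(1)$ under $\bar P$. The Neyman–Pearson lemma bounds their power under $\bar Q$ by $\mathcal P\{I(q_*)\}+o(1)$. This contradicts the definition of $A_n$.

For Corollary 1, argue in the same way with the set defined there. By Lemmas 2 and B, the total conditional variance of $\beta$ given the data tends to $(1-q_*)b^2$. So every estimator has average risk at least $(1-q_*)b^2-o(1)$ over $A_n$, which is again a contradiction. ∎

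## E Proof of Theorem 3

Each $e_i$ is zero or has the sign of $2D_i-1$. In $\sum_ie_i(e_i^*-\bar R)$, discard the terms in which $e_i^*-\bar R$ has the opposite sign, and apply the Cauchy–Schwarz inequality to the rest. Lemma 2 and $\bar e\to0$ give
$$\frac{\operatorname{cov}_n(e,e^*)}{(\operatorname{var}_ne)^{1/2}}\le\{I(q_*)-\Gamma\}^{1/2}+o_P(1).$$
By (D2) and (C3), the average power over any sets with $\Pi_n(A_n)=e^{-o(n)}$ is at most $\mathcal P\{I(q_*)-\Gamma\}+o(1)$. The first assertion follows as in Section D.3.

The variable $R^{(q_*)}$ has support $[0,1]$ among cases and $[-1,0]$ among controls. So $\Gamma>0$ exactly when $\bar R=kG_1$ is nonzero, that is, when $r\ne f$. ∎

## F Proof of Theorem 4

*Part 1.* Let $\hat\nu$ and $\hat e$ be built from $(\hat a,\hat\lambda,\hat H)$ in place of $(a,\lambda,H)$, and put
$$d=|\hat a-a|+|\hat\lambda-\lambda|+n^{-1/2}\|\hat H-H\|.$$
For small $d$ we have $|\nabla\log(d\nu/d\hat\nu)|\le Cnd(1+|t|)$ whp. Applying (F2) with reference law $\hat\nu$ gives $W_2(\nu,\hat\nu)\le Cd$, and hence
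$$n^{-1/2}|\hat e-e|\le Cd.\tag{F5}$$
By (S2) and Bernstein's inequality, the sample variances tend to one uniformly in $j$. So $d=o_P(1)$, with or without standardization, and it suffices to treat $e=e(a,\lambda)$.

By Lemma 2, $\operatorname{var}_ne$ has a positive limit, which gives the null distribution. The ratio $\operatorname{cov}_n(e,R)/(\operatorname{var}_ne)^{1/2}$ tends to a constant $\xi$ that is the same for all regular sequences. We may therefore evaluate $\xi$ under the mixture of Section D with $A_n=\Theta_n$. By (D1),
$$\xi=I(q_*)^{1/2}\operatorname{corr}_n(e,e^*)+o_P(1).$$
Furthermore, $1-\operatorname{corr}_n^2(e,e^*)\le|e-e^*|^2/(n\operatorname{var}_ne^*)$. Apply (F5) to the pairs $(a,\lambda)$ and $(a_*,\lambda_*)$. When they are close, we get $\xi>0$ and the stated bounds for $J=\xi^2$. By (C2) and (C3), $J$ is the efficacy.

*Part 2.* A Taylor expansion in one coordinate gives, in the population and uniformly in $j$,
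$$\mathbb E\big[(X^{(j)}-\zeta_j)\,G\{\alpha_n+\beta^\top(X-\zeta)\}\big]=\beta_j\{G_1+o(1)\}.$$
So $|\mathbb E(\bar X_1-\bar X_0)|^2$ tends to the left side of (3.2).

The centred vectors $\tilde Y_i=Y_i-\mathbb EY_i$ are independent, have covariance matrices of bounded norm, and satisfy $|\tilde Y_i|^2/p\to1$ in $L^1$. In the expansion of $|\bar X_1-\bar X_0|^2$, their diagonal terms contribute $p(1/n_1+1/n_0)+o_P(1)$. The cross terms have mean zero and variance $O(1/n)$. Hence the right side of (3.2) is consistent for the left.

With $N$ standard normal, $bG_1=\mathbb E\{NG(\alpha+bN)\}$. For fixed $f$, its derivative in $b$ is
$$\mathbb E(N^2G')-\{\mathbb E(NG')\}^2/\mathbb EG'>0,$$
where $G'$ is evaluated at $\alpha+bN$. By the implicit function theorem, $\hat b$ converges to a smooth function of $f'$ that equals $b$ at $f'=f$. The limiting constants thus differ from $(a_*,\lambda_*)$ by $O(|f'-f|)$, and part 1 completes the proof. ∎

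## G Additional discussion

For one binary covariate, S. Zhang et al. (2022) recommended adjustment by a likelihood that uses the prevalence and the independence of exposure and covariate. The results above show what becomes of this advice with proportionally many covariates. Adjustment still pays, but the power available with known covariate effects is out of reach, and (3.1) measures the shortfall exactly. An optimal procedure averages over the effects, holds the intercept at $a_*$ and adds $\lambda_0$ to the usual penalty. Refitting the intercept to match the sample case fraction is enough to lose optimality, by Theorem 3.

The scope of the results has three limits. The covariates are independent in the population, so linkage disequilibrium among them is not covered, although permutation calibration remains exact whenever the exposure is independent of them. Sparse effect vectors form a negligible set, so Theorem 2 leaves room for methods tailored to them; Theorem 1 still applies if each effect is small. Finally, designs with $\lambda_*\le0$ are not treated. These require both $\kappa<1$ and a case fraction outside the interval between $f$ and $1/2$.
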